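# A Square-Root Threshold for the Pseudo-backbone in Weighted MAX-2-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backbone guided heuristics replace the backbone, which is hard to compute, by the literals on which local searches agree. We ask how much agreement makes this substitute correct, and whether it is easier to compute. The *dissent* of a literal is the number of starting assignments from which some sequence of improving single flips ends in a local optimum falsifying it. For weighted MAX-2-SAT with $n$ variables and weights written in binary, both answers change near $2^{n/2}$. Every literal with dissent at most $2^{n/2}-1$ is in the backbone. For large $n$ and a unique optimum, the least possible dissent of a wrong literal is exactly $2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-1$. Deciding the agreed value of a variable is in promise-$\mathrm{AM}\cap\mathrm{coAM}$ at dissent $O(2^{n/2})$. It is PSPACE-complete at dissent $2^{n/2+n^\varepsilon}$, for each fixed $0<\varepsilon<1$, even when the true backbone is given. With clauses of length three, dissent $2^{n^\varepsilon}$ already gives PSPACE-completeness.

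## 1. Introduction

An instance of weighted MAX-SAT is a list of weighted clauses, and the goal is an assignment satisfying the largest total weight. The problem is NP-hard even when each clause has at most two literals. In practice it is often attacked by local search from many random starts.

The backbone of an instance consists of the literals shared by all optimal solutions. Jiang, Xuan and Hu [1] proved that retrieving it, or a fixed fraction of it, is NP-hard. Following Zhang, Rangan and Looks [2], they therefore guide their algorithm by a *pseudo-backbone*, read from the frequencies of literals in sampled local optima. On four benchmark instances, they found the more frequent value to be right for 70% to 74% of the variables. This substitution raises two questions. How nearly unanimous must local search be before its verdict is certainly right? And is a nearly unanimous verdict easier to compute than the backbone?

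The closest complexity results concern one prescribed start. From such a start, every improving sequence for weighted MAX-2-SAT can be exponentially long, and finding a reachable local optimum is PSPACE-hard [3, 4]. Later work obtains exponential sequences on sparse instances [5, 6]. On the structural side, Hastings [7] bounds the number of local optima of MAX-2-SAT. For submodular objectives, every peak is reachable from all its subsets and supersets, which gives basins of size $\Omega(2^{n/2})$ [8]. That argument needs all interactions to have one sign. We know of no corresponding basin bound for arbitrary MAX-2-SAT instances, and of no PSPACE-hardness result for them from a random start.

We answer both questions for local search by strictly improving single flips. Firstly, we show that in weighted MAX-2-SAT an optimal solution is reachable from at least $2^{n/2}$ starts. Consequently, a literal with dissent at most $2^{n/2}-1$ is in the backbone. For large $n$ and a unique optimum we find the exact threshold, at which the pseudo-backbone can be wrong on every variable. Secondly, we extend the PSPACE-hardness and the long improving sequences of [3, 4] from one start to all but a $2^{-n/2+n^\varepsilon}$ fraction of the starts. The constant $1/2$ is optimal: unconditionally for the length of the sequences, and for the hardness unless $\mathrm{PSPACE}=\mathrm{AM}$.

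Our hard instances are dense and have exponentially large weights. The results concern searches that run to a local optimum, and not the truncated, noisy Walksat runs used in the experiments of [1].

Section 2 gives the definitions. Section 3 determines when the pseudo-backbone is correct, and Section 4 studies its complexity. Section 5 treats longer clauses, and Section 6 lists open questions.

## 2. Preliminaries

This section fixes the terminology and two conventions for describing instances.

**Definition 1.** A *weighted MAX-$k$-SAT instance* $I$ has $n$ Boolean variables and clauses of at most $k$ literals, with positive integer weights written in binary. The *cost* $E(x)$ of $x\in\{0,1\}^n$ is the weight of the unsatisfied clauses. An *optimal solution* minimizes $E$. The *backbone* $bone(I)$ is the set of literals true in every optimal solution.

**Definition 2.** A flip of one variable is *improving* if it strictly lowers $E$, and *neutral* if it leaves $E$ unchanged. A *local optimum* has no improving flip. An *ascent* is a sequence of improving flips, possibly empty. It is *complete* if it ends in a local optimum.

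**Definition 3.** The *dissent* $dis(\lambda)$ of a literal $\lambda$ is the number of assignments from which some complete ascent ends with $\lambda$ false. The *pseudo-backbone with tolerance $K$* is
$$pbone_K(I)=\{\lambda: dis(\lambda)\le K\}.$$

Thus $pbone_0(I)$ is the common part of all local optima, and it is contained in the backbone. From a uniformly random start, and under any rule for choosing improving flips, each literal of $pbone_K(I)$ is true in the output with probability at least $1-K/2^n$. Since $dis(\lambda)+dis(\neg\lambda)\ge 2^n$, the set contains no opposite literals when $K<2^{n-1}$.

**Definition 4.** The problem $\mathrm{PB}_k(K)$ takes a weighted MAX-$k$-SAT instance and a variable $x_i$. It is promised that exactly one of $x_i,\neg x_i$ lies in $pbone_{K(n)}(I)$, and the task is to decide which.

The cost of an instance is an integer polynomial of degree at most $k$. Conversely, every such polynomial is a cost up to an additive constant. Indeed, a conjunction of literals with a positive coefficient is the cost of one clause, and negative monomials are removed by
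$$-x_1\cdots x_j=-1+\sum_{i\le j}x_1\cdots x_{i-1}(1-x_i).$$
We therefore specify instances by polynomials.

For integer polynomials $F_1,\dots,F_j$, write
$$\langle F_1,\dots,F_j\rangle=\sum_i M^{j-i}F_i,$$
where the integer $M$ exceeds twice the sum of the absolute values of all their coefficients. This cost compares assignments lexicographically: first by $F_1$, then by $F_2$, and so on.

Finally, $z^Y$ denotes $z$ with the variables in $Y$ flipped, and $|x|$ is the number of ones in $x$.

## 3. Pseudo-backbone and Backbone

### 3.1 Ascents to an Optimal Solution

Lemma 1 splits the difference between an assignment and an optimum into two parts, each of which an ascent can repair. Lemma 2 turns this into a count.

**Lemma 1.** Let $E$ have degree at most two. Let $z$ be an assignment and $Z$ a set of variables such that $E(z^Y)>E(z)$ for every nonempty $Y\subseteq Z$. Then $Z$ is a disjoint union $Y_1\cup Y_2$ such that, for $h=1,2$, an ascent of length $|Y_h|$ leads from $z^{Y_h}$ to $z$.

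**Proof.** There are numbers $a_j$ and $b_{ij}=b_{ji}$ with
$$E(z^Y)-E(z)=\sum_{j\in Y}a_j+\sum_{\{i,j\}\subseteq Y}b_{ij}.$$
We use induction on $|Z|$, the empty case being trivial. For nonempty $Z$,
$$\sum_{j\in Z}\Big(2a_j+\sum_{i\in Z\setminus\{j\}}b_{ij}\Big)=2\big(E(z^Z)-E(z)\big)>0.$$
Choose $j$ whose summand is positive, and split $Z\setminus\{j\}$ into $Y_1,Y_2$ by induction. That summand equals
$$\Big(a_j+\sum_{i\in Y_1}b_{ij}\Big)+\Big(a_j+\sum_{i\in Y_2}b_{ij}\Big),$$
so one bracket, say the first, is positive. This bracket is $E(z^{Y_1\cup\{j\}})-E(z^{Y_1})$. Hence flipping $j$ at $z^{Y_1\cup\{j\}}$ is improving, and we may add $j$ to $Y_1$. ∎

**Lemma 2.** In a weighted MAX-2-SAT instance, let $\beta$ be the number of assignments from which an ascent of length at most $n$ reaches an optimal solution. Then $\beta(\beta+1)\ge 2^{n+1}$. In particular, $\beta\ge 2^{n/2}$.

**Proof.** Use the metric $\delta(x,y)=\sum_{i:x_i\ne y_i}2^i$. Distinct assignments have distinct distances from any given $v$, so $v$ has a unique nearest optimal solution $z(v)$. Put $z=z(v)$ and write $v=z^Z$.

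For $Y\subseteq Z$, the assignment $u=z^Y$ satisfies $\delta(v,z)=\delta(v,u)+\delta(u,z)$. Hence $u$ is not optimal when $Y\neq\emptyset$. Also $z(u)=z$, since an optimal solution nearer to $u$ would be nearer to $v$.

Lemma 1 now gives two assignments $u_1=z^{Y_1}$ and $u_2=z^{Y_2}$ counted by $\beta$. Their unordered pair determines $v$, because $v=u_1\oplus u_2\oplus z$ and $z=z(u_1)=z(u_2)$. There are $\beta(\beta+1)/2$ unordered pairs with repetition, and $2^n$ choices of $v$. ∎

### 3.2 The Threshold for Correctness

Theorem 1 gives a tolerance at which the pseudo-backbone is always correct, and Theorem 2 shows that it is sharp. Put
$$\theta_n=2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-1.$$

For the exact value we use the following theorem of Ellis and Sudakov [9]. For all sufficiently large $n$, if every subset of an $n$-set is a union of at most two disjoint members of a family, then the family has at least $\theta_n-1$ nonempty members.

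**Theorem 1.** Let $I$ be a weighted MAX-2-SAT instance.

(1) If $K\le 2^{n/2}-1$, then $pbone_K(I)\subseteq bone(I)$.

(2) If $I$ has a unique optimal solution and $n$ is sufficiently large, the same holds for every $K<\theta_n$.

**Proof.** Let $\lambda\notin bone(I)$, so that some optimal solution falsifies $\lambda$.

For (1), fix $\lambda$ to false. The optimal solutions of the resulting instance on $n-1$ variables are optimal for $I$, and its ascents are ascents of $I$. Lemma 2 gives $dis(\lambda)(dis(\lambda)+1)\ge 2^n$. Hence $dis(\lambda)>2^{n/2}-1$.

For (2), let $z$ be the optimal solution, and consider all sets $Y$ such that some ascent leads from $z^Y$ to $z$. By Lemma 1, every set of variables is a disjoint union of two of them. The family contains the empty set, so it has at least $\theta_n$ members by [9]. Each contributes to $dis(\lambda)$. ∎

The uniqueness assumption in (2) holds, for example, for the biased instances of [1].

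**Theorem 2.** For every $n\ge4$, some weighted MAX-2-SAT instance has
$$bone(I)=\{\neg x_1,\dots,\neg x_n\}\quad\text{and}\quad pbone_{\theta_n}(I)=\{x_1,\dots,x_n\}.$$

**Proof.** Divide the variables into a single variable $u$, a set $P$ of size $\lceil n/2\rceil-1$, and a set $Q$ of size $\lfloor n/2\rfloor$. Let $p$ and $q$ count the ones in $P$ and $Q$. Put $s=q-p$ and
$$E=\langle s(s-1),F\rangle,\qquad F=n(1-u)(2q-1)-p-q.$$

If $s\notin\{0,1\}$, some flip lowers $s(s-1)$. So every local optimum has $s\in\{0,1\}$, and there are two cases.

- If $q=0$, then $p=0$, and local optimality forces $u=0$.
- If $q\ge1$, local optimality forces $u=1$. Raising $q$ is then improving when $s=0$, and raising $p$ is improving when $s=1$. Since $|Q|-|P|\in\{0,1\}$, such a flip exists unless every variable is 1.

Thus only $\mathbf 0$ and $\mathbf 1$ can be local optima. Their values of $F$ are $-n$ and $-(n-1)$, so $\mathbf 0$ is the unique optimal solution.

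Let $X$ be the set of assignments with $q\ge1$ and $p+u\ge1$. No improving flip leaves $X$:

- Lowering $q$ from 1 to 0 raises $s(s-1)$ if $p\ge1$. If $p=0$, then $u=1$, and the flip preserves $s(s-1)$ and raises $F$.
- Lowering $p$ from 1 to 0 does not lower $s(s-1)$, and it raises $F$.
- Lowering $u$ raises $F$.

Hence every complete ascent from $X$ ends at $\mathbf 1$. The complement of $X$ has $2^{|P|+1}+2^{|Q|}-1=\theta_n$ elements, and $\theta_n<2^{n-1}$. ∎

This example also shows why Theorem 1 must count all ascents. Every nonzero assignment outside $X$ has an improving flip from 0 to 1: raise $q$ if $q=0$, and raise $u$ otherwise. A rule that prefers such flips finds the optimum only when it starts there.

## 4. Computational Complexity for the Pseudo-backbone

### 4.1 Tolerances Close to the Threshold

Lemma 3 shows that many starts have a short complete ascent. Theorem 3 uses these ascents as certificates.

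**Lemma 3.** In a weighted MAX-2-SAT instance, for each integer $1\le d\le n$, at least $2^{(n+d)/2}$ assignments have a complete ascent of length at most $n+(n+1)^d$.

**Proof.** Let $R=\sum_{i<d}\binom ni\le(n+1)^d$. Let $U$ consist of $R+1$ assignments of least cost, with ties broken arbitrarily. By the Sauer–Shelah lemma [10], any set of more than $R$ assignments takes all $2^d$ patterns on some $d$ variables. Choose such variables for $U$.

Each pattern defines a subcube that meets $U$. A cheapest assignment of this subcube therefore has at most $R$ strictly cheaper assignments in the whole cube. Every ascent from it has length at most $R$. By Lemma 2, at least $2^{(n-d)/2}$ assignments of the subcube reach a cheapest one within $n$ flips. Summing over the $2^d$ subcubes proves the claim. ∎

**Theorem 3.** Let $t=t(n)$ be a nonnegative integer computable in time polynomial in $n$. Both answers to $\mathrm{PB}_2(2^{n/2+t})$ have Arthur–Merlin proofs verifiable in time $(n+1)^{O(t+1)}\mathrm{poly}(|I|)$.

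**Proof.** Put $K=2^{n/2+t}$ and $d=2t+4$. If $d>n$, exhaustive computation meets the time bound.

Otherwise, let $T(\lambda)$ be the set of starts having a complete ascent of length at most $n+(n+1)^d$ that ends with $\lambda$ true. The ascent certifies membership. Lemma 3 gives $|T(\lambda)|+|T(\neg\lambda)|\ge4K$. If $dis(\lambda)\le K$, then $|T(\neg\lambda)|\le K$, and so $|T(\lambda)|\ge3K$.

For a subset of $\{0,1\}^n$ with membership certificates, the Goldwasser–Sipser protocol [11] accepts when its size is at least $2K$ and rejects when it is at most $K$, with error at most $1/3$. It takes time polynomial in $n$ and the time to check a certificate. Apply it to $T(\lambda)$ for the claimed literal $\lambda$. ∎

For constant $t$, the problem is thus in promise-$\mathrm{AM}\cap\mathrm{coAM}$. It is then not NP-hard under many-one reductions unless the polynomial hierarchy collapses [12]. For $t=n^{o(1)}$, PSPACE-hardness under such reductions would give every PSPACE language Arthur–Merlin proofs verifiable in time $2^{n^{o(1)}}$.

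### 4.2 From One Start to Almost Every Start

Lemma 4 simulates a computation from one start, and Lemma 5 forces almost every ascent through that start.

Lemma 4 is a variant of the results of [3, 4]. We prove it because we need a unique endpoint and a known optimum. Driving a quadratic simulation by a binary counter is an idea used by Orponen [13].

**Lemma 4.** Let $L\in\mathrm{PSPACE}$. From a word $\omega$ one can compute in polynomial time a quadratic cost $G$ and its unique minimizer $z^*$, in which $x_1=1$, with the following properties.

(1) All complete ascents from $\mathbf 0$ end at the same assignment $z$ and have length at least $2^{|\omega|}$.

(2) If $\omega\in L$, then $z=z^*$. Otherwise $x_1=0$ in $z$.

(3) No assignment on these ascents has a neutral flip.

**Proof.** Take a deterministic one-tape machine deciding $L$ in polynomial space. We may assume that it has one accepting configuration, that its initial state is not accepting, and that halting configurations repeat forever.

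*Registers and rules.* Use one register for the state, one for the head position, one for each cell, and one for each bit of a $v$-bit counter that starts at zero. Choose $v>|\omega|$, polynomially bounded, so that the machine halts within $2^v-1$ steps. Let $N$ be the number of registers.

A *rule* tests the state, the head position, the scanned cell, and that the lowest $j$ counter bits are 1 and the next is 0, for some $0\le j<v$. It performs one machine step and increments the counter. We say that it *names* the registers it tests. There are polynomially many rules. Along the computation, exactly one applies until the counter is full, and then none applies.

*Variables.* For each register and each of its values, introduce a variable $y_i$, called a *token*. A configuration is encoded by setting one token in each register to 1. Put $g=2N+4$. Let $c_i=-g2^j$ if token $i$ means that counter bit $j$ is 1, and let $c_i=0$ otherwise. Every rule lowers $\sum_i c_iy_i$ by exactly $g$.

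Each rule $\rho$ has two further variables $r_\rho,r'_\rho$, called its *controls*. We use the following notation.

- $\Pi_\rho$ is the set of pairs $(i,j)$ of old and new tokens in the registers that $\rho$ changes, and $h_\rho=2|\Pi_\rho|\le2N$.
- $D_\rho$ and $D'_\rho$ are the Hamming distances from the tokens of the named registers to their encodings before and after $\rho$. Both are affine functions.
- $\Lambda_\rho=\sum_{(i,j)\in\Pi_\rho}\big((1-c_i)(y_i-1)-(1+c_j)y_j\big)$. It equals $0$ when $D_\rho=0$, and $g-h_\rho$ when $D'_\rho=0$.

Call an assignment *idle* if it encodes a configuration and all controls are 0. Let $z^*$ be the idle accepting assignment with a full counter, and let $x_1$ be the token of the accepting state. Define $G=\langle G_1,\dots,G_5\rangle$, where $G_5$ is the Hamming distance to $z^*$ and

$$
\begin{aligned}
G_1&=\sum_{\rho<\sigma}(r_\rho+r'_\rho)(r_\sigma+r'_\sigma),\\
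G_2&=\sum_\rho\big(r_\rho D_\rho+r'_\rho D'_\rho-h_\rho r_\rho r'_\rho\big),\\
G_3&=\sum_{\text{registers }A}\Big(\sum_{i\in A}y_i-1\Big)^2-\sum_\rho r'_\rho\sum_{(i,j)\in\Pi_\rho}(y_i+y_j-1),\\
G_4&=\sum_i c_iy_i+\sum_\rho\big(-r_\rho+r'_\rho(\Lambda_\rho-3)+2r_\rho r'_\rho\big).
\end{aligned}
$$

*Ascents.* At an idle assignment, $G_1=G_2=G_3=0$, and a token flip raises $G_3$. Raising $r'_\rho$ raises $G_2$ unless $D'_\rho=0$, in which case it preserves $G_3$ and raises $G_4$ by $g-h_\rho-3>0$. Raising $r_\rho$ raises $G_2$ unless $\rho$ applies, in which case it lowers $G_4$ by 1. So the only improving flip raises $r_\rho$ for the applicable rule, if there is one.

While a control of $\rho$ is 1, raising another rule's control raises $G_1$, and flipping a token of an unnamed register raises $G_3$. The remaining flips behave as follows.

*(a) Controls $(r_\rho,r'_\rho)=(1,0)$, with $D_\rho=0$.* Flipping a token of a named register raises $G_2$. Lowering $r_\rho$ reverses the previous flip. Raising $r'_\rho$ preserves $G_2$ and $G_3$, and lowers $G_4$ by 1.

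*(b) Controls $(1,1)$.* Now $G_2=D_\rho+D'_\rho-h_\rho$ does not depend on the paired tokens, and it rises if any other token of a named register flips. As functions of the paired tokens,
$$G_3=\sum_{(i,j)\in\Pi_\rho}(y_i+y_j-1)(y_i+y_j-2),\qquad G_4=\text{const}+\sum_{(i,j)\in\Pi_\rho}(y_i-y_j).$$
So the improving token flips are exactly those that advance a pair along $10\to11\to01$.

Lowering $r'_\rho$ makes $G_2=D_\rho$. This is positive unless no token has moved, in which case the flip reverses the previous one. Lowering $r_\rho$ makes $G_2=D'_\rho$, which is positive until every pair has reached $01$. At that point the flip lowers $G_4$ by 1.

*(c) Controls $(0,1)$, with $D'_\rho=0$.* Flipping a token of a named register raises $G_2$. Raising $r_\rho$ reverses the previous flip. Lowering $r'_\rho$ preserves $G_2$ and $G_3$, lowers $G_4$ by $g-h_\rho-3$, and reaches the next idle assignment.

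Every flip considered changes one of $G_1,\dots,G_4$. Hence every complete ascent from the initial configuration executes all $2^v-1$ steps and meets no neutral flip.

*The minimizer.* We have $G_1\ge0$, and $G_2\ge0$ by the triangle inequality. If both vanish, the descriptions above show that $G_3\ge0$. Equality holds only at idle assignments and at assignments of types (a)–(c), and each of the latter has an improving flip. So a minimizer is idle. Then $G_4$ forces a full counter, and $G_5$ forces $z^*$.

Finally, complement the variables that are initially 1, so that the start becomes $\mathbf 0$. This does not affect $x_1$. ∎

A slope leading to the start of a long path appears in the functions of Horn, Goldberg and Deb [14]. The next lemma obtains this effect for every ascent, using only quadratic terms.

**Lemma 5.** Let $G$ be a quadratic cost on $\ell$ variables $x$. Add two sets of $m\ge1$ variables each, and let $p$ and $q$ count their ones. Put $s=p-q$ and
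$$E=\langle s(s-1),F,G\rangle,\qquad F=p+q+2|x|(2p-q).$$
Every complete ascent starting with $p,q\ge1$ passes through $\mathbf 0$. It then continues as a complete ascent of $G$, with the new variables at 0. With $n=\ell+2m$, fewer than $2^{(n+\ell)/2+1}$ starts are excluded. The minimizers of $E$ are those of $G$, extended by zeros.

**Proof.** Call the set $s\in\{0,1\}$ the *band*. Outside the band, a flip of a new variable is improving exactly when it moves $s$ towards the band, and such a flip exists. So every complete ascent enters the band and stays there.

While $s\ge2$, the number $q$ cannot decrease. While $s\le-1$, the number $p$ cannot decrease, and the band is entered with $q=p$. In all cases, the first assignment in the band has $q\ge1$.

Inside the band, the form of $F$ gives three facts.

- When $s=1$, lowering $p$ is improving.
- Lowering $q$ is improving exactly when $s=0$ and $x=\mathbf 0$, since it changes $F$ by $2|x|-1$.
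- When $p\ge1$, we have $2p-q>0$. A flip of $x$ is then improving exactly when it lowers $|x|$.

Thus no assignment in the band with $p\ge1$ is a local optimum, and the ascent reaches $p=q=0$. On the way it lowers $q$ inside the band, and at that moment $x=\mathbf 0$. By the third fact, $x$ remains $\mathbf 0$ until $p=q=0$.

At $p=q=0$, raising $p$ raises $F$, and raising $q$ leaves the band. Flips of $x$ are judged by $G$ alone. This proves the statement on ascents.

The excluded starts number $2^\ell(2^{m+1}-1)$. Lastly, $F\ge0$ in the band, with equality exactly when $p=q=0$, which identifies the minimizers. ∎

### 4.3 Retrieving the Pseudo-backbone

Theorems 4 and 5 are the counterparts, for the pseudo-backbone, of the two hardness theorems of [1].

**Theorem 4.** Fix $0<\varepsilon<1$ and let $K=2^{n/2+n^\varepsilon}$. Then $\mathrm{PB}_2(K)$ is PSPACE-complete. For some $\eta>0$, it remains so on instances with both of the following properties.

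(1) The optimal solution is unique and is supplied with the input.

(2) From all but at most $K$ starts, every complete ascent has length at least $2^{n^\eta}$ and ends at one and the same assignment.

**Proof.** Reachability by ascents is decidable in polynomial space by Savitch's theorem. Hence both dissents can be computed and compared in polynomial space.

For hardness, apply Lemma 4 to a fixed PSPACE-complete language, obtaining a cost $G$ on $\ell$ variables. Apply Lemma 5, with $m$ polynomial in $\ell$ and large enough that
$$\ell/2+1\le n^\varepsilon<n/2-1.$$
At most $K$ starts are excluded, and $K<2^{n-1}$. From every other start, all complete ascents end at $z$ extended by zeros. So $pbone_K(I)$ consists of the $n$ literals of this assignment, and it contains $x_1$ exactly when $\omega\in L$.

The unique optimal solution is $z^*$ extended by zeros. The ascents have length at least $2^{|\omega|}$, and $n$ is polynomial in $|\omega|$. ∎

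On these instances, $pbone_K(I)=bone(I)$ exactly when $\omega\in L$. So even deciding whether the pseudo-backbone is right is PSPACE-complete.

**Theorem 5.** Fix a rational $0<\varphi<1$ and let $K=2^{(1-\varphi/8)n}$. Given a weighted MAX-2-SAT instance with $|pbone_K(I)|=n$, it is PSPACE-hard to output at least $\varphi n$ literals of $pbone_K(I)$.

**Proof.** Use Lemmas 4 and 5 with $m\ge\max(\ell,4)$, giving $n_0=\ell+2m$ variables. Add variables $f_j$ until there are $n=\lfloor n_0/\varphi\rfloor+1$ in total, and take the cost
$$\Big\langle s(s-1),\;F,\;G,\;\sum_j(f_j-x_1)^2\Big\rangle.$$

The proof that the first $n_0$ variables reach $\mathbf 0$ used only the first two components, so it still applies. By Lemma 4(3), the last component does not affect their later flips. In the end, every $f_j$ equals $x_1$.

The excluded starts form a fraction at most $2^{1-m}\le2^{-\varphi n/8}<1/2$. Hence $pbone_K(I)$ consists of the literals of the common endpoint. Since $\varphi n>n_0$, any valid output gives the value of some $f_j$, and this decides whether $\omega\in L$. ∎

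The construction also gives a trade-off between the number of excluded starts and the running time.

**Corollary 1.** For $v,m\ge1$ and $n=4v+2m$, there is a weighted MAX-2-SAT instance in which, from all but at most $2^{n/2+2v+1}$ starts, every complete ascent has length at least $2^v$.

**Proof.** In the proof of Lemma 4, keep only the counter. There are $2v$ tokens and $2v$ controls, and each of the $2^v-1$ increments takes at least six flips. Apply Lemma 5 with $\ell=4v$. ∎

Taking $v$ to be a small constant multiple of $n$ gives running time $2^{\Omega(n)}$ from a random start, with probability $1-2^{-\Omega(n)}$. Conversely, if $4v+4\le n$, Lemma 3 shows that with this many excluded starts the guaranteed length cannot exceed $n^{O(v)}$.

## 5. Clauses of Length Three

Theorem 6 shows that the factor $2^{n/2}$ is special to clauses of length two.

**Theorem 6.**

(1) For every $n\ge4$, some weighted MAX-3-SAT instance has a unique optimal solution and a literal outside the backbone with dissent at most $4(n-1)$.

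(2) For fixed $0<\varepsilon<1$, the problem $\mathrm{PB}_3(2^{n^\varepsilon})$ is PSPACE-complete.

(3) For every $k$ and every given integer tolerance $K$, both answers to $\mathrm{PB}_k(K)$ have certificates checkable in time polynomial in $K$ and $|I|$.

**Proof.** Let $G$ be a quadratic cost on $\ell$ variables $x$. Add $m\ge2$ variables, let $p$ count their ones, and use the cubic cost
$$\langle p(p-1)(p-2),\;F,\;G\rangle,\qquad F=p+2|x|\,p(5-2p).$$
For $p=0,1,2$, the values of $F$ are $0$, $1+6|x|$ and $2+4|x|$.

Lowering $p$ is improving when $p\ge3$ or $p=1$. When $p=2$, it is improving exactly if $x=\mathbf 0$. Raising $p$ is not improving when $p\ge2$ or $p=0$. For $p\in\{1,2\}$, a flip of $x$ is improving exactly when it lowers $|x|$.

Hence every complete ascent from a start with $p\ge2$ reaches $p=0$ with $x=\mathbf 0$, and then follows $G$. Only $2^\ell(m+1)$ starts are excluded. The minimizers are again those of $G$, extended by zeros.

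For (1), take $G=x_1+x_2-3x_1x_2$. Its minimizer is $11$, while $00$ is a local optimum. So $\neg x_1$ is outside the backbone and has dissent at most $4(n-1)$.

For (2), take $G$ from Lemma 4, and choose $m$ polynomial in $\ell$ with $2^\ell(m+1)\le2^{n^\varepsilon}<2^{n-1}$. The rest is as in Theorem 4.

For (3), suppose that $\lambda$ is the answer. By the promise, more than $K$ assignments have a complete ascent ending with $\lambda$ true. List $K+1$ of them of least cost. Each listed assignment is a local optimum satisfying $\lambda$, or has an improving flip to another listed assignment. Any list of $K+1$ distinct assignments with this property proves that $dis(\neg\lambda)>K$. ∎

## 6. Conclusions

For weighted MAX-2-SAT under improving single flips, the pseudo-backbone changes character when the tolerance passes the square root of the size of the search space. Below that point it is part of the backbone, and its literals can be verified by Arthur–Merlin proofs. Slightly above it, the pseudo-backbone can be wrong on every variable. With a further factor of $2^{n^\varepsilon}$, computing it is PSPACE-complete. Any guarantee for backbone guided search at the agreement levels seen in practice must therefore use further properties of the instances.

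Two questions remain open. Firstly, the variables added in Lemma 5 occur in many clauses. We do not know whether hardness from almost every start holds when each variable has a bounded number of occurrences. Secondly, Theorem 1 remains true when several variables may be flipped at once, since its ascents end at optimal solutions. Our matching constructions use single flips, and the threshold for larger neighborhoods may be higher.
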